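# An optimal control variate for the Tug-of-War sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tug-of-War sketch estimates the second frequency moment $F_2$ of a data stream, and its variance determines how much memory a given accuracy costs. Pratap, Verma and Kulkarni reduced this variance with a control variate whose coefficient depends on the unknown $F_2$, and asked for a better one. We give a control variate that is learned from the stream and is asymptotically optimal. Let $V=F_2-F_1^2/n$, and let $T_s$ be the same quantity after the best deletion of $s$ items. With $k$ counters, our estimator is exactly unbiased and has variance at most $(2+o(1))\,T_s(2V-T_s)/k$ for any $s=o(k)$, plus a precision term that can be made exponentially small. No linear sketch and no estimator achieves a better bound as a function of $V$ and $T_s$. Earlier bounds of this order identify the $s$ frequent items, which takes $\Omega(s\log(n/s))$ counters. Ours uses $O(s)$.

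## 1 Introduction

Query optimizers and network monitors often need the self-join size of a stream that is too large to store. A stream of length $m$ over the universe $[n]$ defines a frequency vector $f=(f_1,\dots,f_n)$, with moments $F_p=\sum_i f_i^p$. We allow deletions and real weights. A *linear sketch with $k$ counters* stores the product of $f$ with a random $k\times n$ matrix chosen independently of $f$.

The Tug-of-War sketch of Alon, Matias and Szegedy [1] draws 4-wise independent signs $Y_i$ and estimates $F_2$ by $(\sum_i f_iY_i)^2$. Its variance is $2(F_2^2-F_4)$. The main theorem of Pratap, Verma and Kulkarni [15] adds the control variate $c\sum_{i\ne j}Y_iY_j$. With the best coefficient $c$, the variance becomes
$$
W=2\min_c\sum_{i\neq j}(f_if_j+c)^2=2(F_2^2-F_4)-\frac{2(F_1^2-F_2)^2}{n(n-1)}.
$$
The reduction stated in [15] is half of this one, because each unordered pair occurs twice in the sums. We compare against the smaller variance $W$. Averaging $k$ copies gives $W/k$.

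The best $c$ depends on $F_2$, and substituting an estimate invalidates the variance formula; see Kang et al. [12]. Moreover, $W$ stays of order $F_2^2$ on typical skewed streams. We remove both limitations.

### 1.1 Our approach – a control variate learned from the stream

Hash the items into buckets and keep one Tug-of-War counter per bucket [5, 17]. The error of the resulting estimate is the sum of $f_if_jY_iY_j$ over colliding pairs. Any part of this sum that is selected independently of the signs has mean zero, so it can serve as a control variate with coefficient $-1$. We select the collisions between frequent items.

To cancel such a collision, it suffices to tell the two items apart; their names are not needed. We therefore grow a tree below each bucket, send each item down a random path, and weight depth $\ell$ by $2^{-\ell}$. Two colliding items usually separate after a constant number of steps. The main technical step shows that the weighted forest can be decoded from a constant number of counters per frequent item, independently of its depth and of $n$.

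### 1.2 Our results

Define
$$
V=F_2-\frac{F_1^2}{n},\qquad T_s=\min_{\beta\in\mathbb R,\ |S|\le s}\ \sum_{i\notin S}(f_i-\beta)^2 .
$$
Then $F_2\ge V=T_0\ge T_1\ge T_2\ge\cdots$.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $0<\varepsilon<1$ and $k\le n$, and let $s,D$ be positive integers at most $c_0\varepsilon^3k$. There is a linear sketch with at most $k$ counters, and an estimator $\widehat F$ computed from it, such that for every $f\in\mathbb R^n$,*
$$
\mathbb E[\widehat F]=F_2,\qquad
\operatorname{Var}(\widehat F)\le\frac{(2+\varepsilon)\,T_s(2V-T_s)+2^{-D}V^2}{k}.
$$

The main term is optimal at every value of $T_s/V$, even among biased estimators and for nonnegative weights.

**Theorem 2.** *Let $\psi:[0,1]\to[0,\infty)$ be continuous. Let $k\to\infty$, $k=o(n)$ and $1\le s=o(n)$. Suppose that linear sketches with $k$ counters have estimators, which may also use $F_1$, satisfying*
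$$
\mathbb E(\widehat F-F_2)^2\le\big(\psi(T_s/V)+o(1)\big)\,V^2/k
$$
*uniformly over nonconstant $f\in[0,\infty)^n$. Then $\psi(u)\ge 2u(2-u)$ for all $u\in[0,1]$.*

Theorem 1 attains $\psi(u)=2u(2-u)$ for every $s=o(k)$. It also yields an estimator for inner products. As in [15], we assume for this that the second moments of the two streams are known.

**Theorem 3.** *Sketch $f$ and $g$ with the same matrix from Theorem 1, taking $2s$ in place of $s$. Given $\|f\|^2$ and $\|g\|^2$, there is an unbiased estimator of $\langle f,g\rangle$ with variance at most*
$$
\frac{(2+\varepsilon)\big(V(f)\,T_s(g)+V(g)\,T_s(f)\big)+2^{-D}V(f)V(g)}{k}.
$$

#### 1.2.1 Comment on the overhead of our estimate

For $m$ unit updates, the sketch and all its hash functions occupy $O(k(\log(nm)+D))$ bits. When $D=O(\log(nm))$, this is the same order as $k$ Tug-of-War counters. An update takes time $\mathrm{poly}(k,\log n)$.

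A query evaluates the hash functions on all of $[n]$, as in [15]. It then uses $\mathrm{poly}(k,2^D)$ arithmetic operations and scratch space. Our constants are large, and the contribution is theoretical.

#### 1.2.2 Comment on the variance reduction

On every stream, the main term in Theorem 1 is asymptotically no larger than the variance of [15] with its ideal coefficient.

**Proposition 4.** *There is an absolute constant $C$ such that, for $n\ge8$ and $1\le s\le n/2$,*
$$W\ \ge\ (1-1/s-Cs/n)\cdot 2\,T_s(2V-T_s).$$

The gain can be polynomial in $k$. The table shows the variance divided by $F_2^2$ for large $n$ and $k$.

| Frequencies | Tug-of-War [1] | Control variate [15] | Theorem 1 |
|---|---|---|---|
| uniform on a long range $\{1,\dots,M\}$ | $\approx 2/k$ | $\approx 7/(8k)$ | at most $\approx 1/(8k)$ |
| Zipf, $f_i\propto i^{-z}$, fixed $z>1/2$ | $\Theta(1/k)$ | $\Theta(1/k)$ | $O(k^{-2z})$ |

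The gain in the first row comes from centring alone. The second row uses the new control variate, with $D=O(\log k)$. It shows that $O(\delta^{-1/z})$ counters give relative error $\delta$ with constant probability, whatever the size of the universe.

**Earlier work on skewed streams.** Cormode and Muthukrishnan [7] showed that Zipf streams need only $o(\delta^{-2})$ counters. The closest method to ours is *skimming*, due to Ganguly, Garofalakis and Rastogi [8] and developed in [9], which finds the frequent items and subtracts them. Combined with CountSketch [5], it gives squared error $O(F_2\,\mathrm{tail}_s(f)/s)$ from $O(s\log n)$ counters. Here $\mathrm{tail}_s(f)\ge T_s$ is the sum of all but the $s$ largest $f_i^2$.

The logarithm is inherent in that route, since sparse recovery needs $\Omega(s\log(n/s))$ measurements [16]. Theorem 1 removes it, and it also gives exact unbiasedness and the sharp constant. As far as we know, even the order of this bound is new for $O(s)$ counters.

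Without a logarithmic factor, Larsen, Pagh and Tětek [13] obtained mean squared error $O(\|f\|_1^4/k^2)$. Since $T_s\le\|f\|_1^2/s$, Theorem 1 improves this to $O(F_2\|f\|_1^2/k^2)$.

Several of our tools are borrowed. The quantity $T_s$, and the estimation of $\beta$ from middle buckets, come from the bias-aware point-query sketches of Chen and Zhang [6]. Tail estimation by subsampling appears in [14]. Our decoder is a form of model-based iterative thresholding [2, 4], which we analyse by local counting in the manner of Le Cam and Birgé [3].

**Organization of the paper.** Section 2 collects notation and standard facts. Section 3 proves the three theorems, and Section 4 lists open questions. The Appendix proves Proposition 4 and two auxiliary lemmas, and verifies the overhead.

## 2 Background

The symbols $C$ and $c_1$ denote positive absolute constants that may change from line to line. Vector norms are Euclidean unless indicated, and $\mathbf 1$ is the all-ones vector. A *sign matrix* has $r$ rows and $2r$-wise independent uniform entries in $\{\pm r^{-1/2}\}$.

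**Fact 5 (Khintchine's inequality).** *If the $Y_i$ are 40-wise independent uniform signs and $p\le40$ is even, then $\mathbb E\|\sum_iY_ia_i\|^p\le C(\sum_i\|a_i\|^2)^{p/2}$ for all vectors $a_i$.*

**Fact 6 (see [11]).** *For a sign matrix $A$ and fixed unit vectors $a,a'$, the variable $\Delta=\langle a,(A^{\mathsf T}A-I)a'\rangle$ has mean zero, and $(\mathbb E\Delta^p)^{1/p}\le C\sqrt{p/r}$ for even $p\le r$. In particular, $\Pr[|\Delta|>1/25]\le2e^{-c_1r}$.*

The moments in both facts equal those under full independence. In that case Fact 6 is Bernstein's inequality for an average of $r$ subexponential variables.

**Fact 7 (van Trees inequality [10]).** *Let $\vartheta$ have a smooth density $\pi$ on a compact interval, vanishing at the endpoints, with Fisher information $\mathcal I(\pi)$. Let the observation come from a regular family with Fisher information $\mathcal I(\vartheta)$. For smooth $\gamma$ and any estimator $\hat\gamma$,*
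$$\mathbb E(\hat\gamma-\gamma(\vartheta))^2\ \ge\ \frac{(\mathbb E\gamma'(\vartheta))^2}{\mathbb E\,\mathcal I(\vartheta)+\mathcal I(\pi)}.$$

## 3 Analysis

It suffices to prove Theorem 1 with $2+C\varepsilon$ and $C4^{-D}$ in place of $2+\varepsilon$ and $2^{-D}$. Rescaling $\varepsilon$ and adding a constant to $D$ affect only $c_0$. We may also assume that $1/\varepsilon$ is a sufficiently large power of two.

Increasing $s$ strengthens the claim. We therefore take $s$ to be the power of two with $2s\le\varepsilon^3k<4s$, so that $D\le s$. Set
$$
q=s/\varepsilon,\qquad r=q/\varepsilon,\qquad K=r(\lfloor k/r\rfloor-8).
$$
Then $r/\varepsilon\le K\le4r/\varepsilon\le 4q^3$ and $K\ge(1-5\varepsilon)k$. The sketch will use $K+8r\le k$ counters.

### 3.1 The sketch and the control variate

We begin with two preparatory lemmas, proved in the Appendix.

**Lemma 8.** *From $r$ deterministic counters one can compute $F_1$ and a number $\hat\beta$ such that $x=f-\hat\beta\mathbf 1$ satisfies $\|x\|^2\le(1+C\varepsilon)V$ and $\mathrm{tail}_s(x)\le(1+C\varepsilon)T_s$.*

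The vector $x$ is not random. By linearity, any sketch of $x$ can be computed at query time from the same sketch of $f$. Write
$$
N=\|x\|^2,\qquad R=\mathrm{tail}_s(x),\qquad \bar R=R+4^{-D}N .
$$
Since $F_2=N+2\hat\beta F_1-n\hat\beta^2$, it remains to estimate $N$. Our estimate will be zero when $x=0$, so assume $x\ne0$.

**Lemma 9.** *From $2r$ counters one can compute $t\ge0$ such that, with probability at least $1-Ce^{-c_1r}$,*
$$
\sum_i\min(x_i^2,t)\le qt\qquad\text{and}\qquad 4^{-D}N\le qt\le C\bar R. \tag{1}
$$

**The forest.** Take $K$ complete 32-ary trees of depth $D$. Write $|v|$ for the depth of a node, with roots at depth 0. Write $v\preceq u$ if $v$ is $u$ or an ancestor of $u$. *Siblings* are distinct nodes with the same parent.

Hash each item $i$ to a uniform leaf $\theta_i$, $q$-wise independently. Write $i\in v$ if $v\preceq\theta_i$, and $i\sim j$ if $i$ and $j$ share a root. Let $\phi(u)$ be the vector indexed by nodes that has entry $2^{-|v|}$ at each $v\preceq u$ and zero elsewhere. Thus $\|\phi(u)\|^2\le4/3$.

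With 40-wise independent signs $Y_i$, define
$$
X_v=\sum_{i\in v}x_iY_i,\qquad w=\sum_ix_iY_i\,\phi(\theta_i),\qquad\text{so that } w_v=2^{-|v|}X_v .
$$
Define $X'_v$ and $w'$ in the same way, with the same leaves and fresh signs $Y'_i$.

**Algorithm.** Draw sign matrices $A_0,\dots,A_4$. All random choices are independent.

1. Store the counters of Lemmas 8 and 9, the values $X_v$ at the $K$ roots, and $A_0w,\ A_1w,\ A_2w,\ A_3w',\ A_4w'$.
2. Using Lemma 12 below, decode $z$ from $A_0w$ and $z'$ from $A_3w'$. Form
$$\tilde w^{(h)}=z+A_h^{\mathsf T}(A_hw-A_hz)\quad(h=1,2),\qquad \tilde w'=z'+A_4^{\mathsf T}(A_4w'-A_4z').$$
3. *Flag* $u$ if $(\tilde w'_u)^2>2^{|u|}t$. *Mark* $v$ if $v\preceq u$ for some flagged $u$. Let $\mathcal P$ be the set of ordered pairs of marked siblings.
4. Put
$$X=\sum_{v\text{ root}}X_v^2,\qquad Z=\sum_{(u,v)\in\mathcal P}4^{|u|}\,\tilde w^{(1)}_u\tilde w^{(2)}_v,$$
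and output $\widehat F=X-Z+2\hat\beta F_1-n\hat\beta^2$.

Here $X$ is the bucketed Tug-of-War estimate of $N$, and $Z$ is our control variate.

### 3.2 Decoding the forest

Let the *codebook* $\mathcal C$ consist of all sums $\sum_jb_j\phi(u_j)$ with at most $q$ terms and integer $b_j$, for which there are nodes $a_j\preceq u_j$, called *anchors*, such that:

- the anchors are pairwise incomparable, and $\sum_j|a_j|\le64q$;
- for each $j$, either $u_j=a_j$ or $|b_j|\ge2^{|u_j|}$.

The second condition lets a path continue below its anchor only while its entries have size at least 1. This makes the following count independent of $D$.

**Lemma 10.** *Every ball of radius $80\sqrt q$ contains at most $(CK/q)^q$ points of $\mathcal C$.*

*Proof.* Give a node $a$ the weight $(q/K)64^{-|a|}$, and give a set of nodes the product of their weights. The node weights sum to at most $2q$, so the weights of all sets sum to at most $e^{2q}$. Each admissible anchor set has weight at least $(q/K)^q64^{-64q}$. Hence there are at most $(CK/q)^q$ anchor sets.

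Fix the anchors, and fix one codeword $y^0=\sum_jb_j^0\phi(u_j^0)$ in the ball with these anchors. Let $y=\sum_jb_j\phi(u_j)$ be another. Let $\Delta_j$ be the norm of $y-y^0$ on the subtree of $a_j$, rounded up to an integer. These subtrees are disjoint, so $\sum_j\Delta_j^2\le161^2q$. There are at most $C^q$ such integer sequences.

On the subtree of $a_j$, only the $j$-th terms contribute. The coordinate $a_j$ gives $|b_j-b_j^0|\le2^{|a_j|}\Delta_j$, which leaves at most $2^{|a_j|}3^{\Delta_j}$ choices of $b_j$.

Now consider a node on the path from $u_j$ to $u_j^0$, other than their lowest common ancestor. It lies strictly below $a_j$ and on exactly one of the two root paths. By the second codebook condition, $y-y^0$ has absolute value at least 1 there. So $u_j$ is within tree distance $\Delta_j^2$ of $u_j^0$, which leaves at most $34^{\Delta_j^2}$ choices. The product of these counts over $j$ is at most $C^q$. ∎

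For a set $J$ of items and $i\in J$, let $d_i(J)\in\{0,\dots,D+1\}$ be the number of nodes containing both $i$ and another item of $J$. Call $J$ *spread* if $|J|\le q$ and $\sum_{i\in J}d_i(J)\le64q$.

**Lemma 11.** *(a) A fixed set $J$ of at most $q$ items is spread with probability at least $1-2^{-30q}$.*

*(b) If $J$ is spread and $\sigma>0$, then every vector $\sum_{i\in J}\alpha_i\phi(\theta_i)$ is within distance $2\sigma\sqrt q$ of $\sigma\mathcal C$.*

*Proof.* (a) Let $d_i^-$ and $d_i^+$ count the nodes that $i$ shares with smaller and with larger items of $J$, respectively. Then $d_i\le d_i^-+d_i^+$. Given the leaves of the smaller items,
$$\Pr[d_i^-\ge d]\le q\,32^{1-d}/K\le32^{-d}\qquad(d\ge1).$$
So the conditional mean of $2^{d_i^-}$ is at most 2, and $\mathbb E\,2^{\sum_id_i^-}\le2^q$. Therefore $\Pr[\sum_id_i^->32q]\le2^{-31q}$. The same holds for $d^+$.

(b) Scale so that $\sigma=1$, and merge terms with the same leaf. For each remaining leaf $\theta_j$, let $a_j$ be the highest node on its path that is above none of the other remaining leaves. These nodes are incomparable and have total depth at most $64q$.

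List the leaves from left to right, round the partial sums of the $\alpha_j$ down, and let the $b_j$ be the successive differences. The sum of $b_j-\alpha_j$ below any node then has absolute value at most 1. Let $u_j$ be the deepest node between $a_j$ and $\theta_j$ with $2^{|u_j|}\le|b_j|$, or $a_j$ if there is none. This defines a codeword.

At a node $v\preceq u_j$, the error is at most $2^{-|v|}$. At a node with $u_j\prec v\preceq\theta_j$, it is $|\alpha_j|2^{-|v|}\le2^{|u_j|+1-|v|}$. Elsewhere it is zero. Each leaf thus contributes at most $8/3$ to the squared error. ∎

**Lemma 12.** *From a sign matrix $A$ and the vector $Aw$, one can compute $z$ with $\|z\|\le12\|Aw\|$ and the following property. Let $w=w^H+w^L$ be fixed, where $w^H$ is a vector as in Lemma 11(b). With probability at least $1-e^{-c_1r}$ over $A$,*
$$\|w-z\|\le C\big(\|w^L\|+2^{-D}\|w\|\big).$$

*Proof.* If $Aw=0$, output 0. Otherwise let $\tau_0$ be the least integer power of two that is at least $2\|Aw\|$. Put $\tau_j=2^{-j}\tau_0$ and $\mathcal C(\tau)=\frac{\tau}{16\sqrt q}\,\mathcal C$.

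Start from $z_0=0$. For $j=1,\dots,D$, consider the points of $\mathcal C(\tau_j)$ within distance $3\tau_j$ of $z_{j-1}$. Let $z_j$ be one that is nearest to
$$y_j=z_{j-1}+A^{\mathsf T}(Aw-Az_{j-1}).$$
If there are no such points, put $z_j=z_{j-1}$. Output $z=z_D$. In all cases $\|z-z_j\|\le3\tau_j$, and $j=0$ gives $\|z\|\le12\|Aw\|$.

Assume $w\neq0$. Let $\mathcal U$ consist of $w$ and all vectors $w-y$ with $y\in\mathcal C(\tau)$ and $\|w-y\|\le5\tau$, where $\tau$ ranges over the powers of two in $[2^{-D}\|w\|,5\|w\|]$. This set does not depend on $A$. By Lemma 10,
$$|\mathcal U|\le1+(D+3)(CK/q)^q\le e^{C\varepsilon r\log(1/\varepsilon)}.$$
Since $\varepsilon$ is small, Fact 6 and a union bound show that, with probability at least $1-e^{-c_1r}$,
$$
|\langle a,(A^{\mathsf T}A-I)a'\rangle|\le\|a\|\|a'\|/25\qquad\text{for all }a,a'\in\mathcal U. \tag{2}
$$

Assume (2). Then $\|w\|\le\tau_0\le5\|w\|$. We claim that $\|w-z_j\|\le\tau_j$ and $w-z_j\in\mathcal U$ for $j=0$, and for every $j\le D$ with $\tau_j\ge8\|w^L\|$. The case $j=0$ is clear.

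For the induction step, Lemma 11(b) gives $z^*\in\mathcal C(\tau_j)$ with $\|w-z^*\|\le\tau_j/4$. Since $\|w-z_{j-1}\|\le2\tau_j$, the point $z^*$ is a candidate in round $j$, and $\|w-z_j\|\le5\tau_j$. So $w-z^*$ and $w-z_j$ lie in $\mathcal U$. We have $y_j=w+(A^{\mathsf T}A-I)(w-z_{j-1})$. Expanding $\|z_j-y_j\|^2\le\|z^*-y_j\|^2$ and applying (2) gives
$$
\|w-z_j\|^2\le\frac{\tau_j^2}{16}+\frac2{25}\Big(5\tau_j+\frac{\tau_j}4\Big)\,2\tau_j<\tau_j^2 .
$$
This proves the claim.

At the last index $j$ covered by the claim, either $j=D$ or $\tau_j<16\|w^L\|$. The lemma follows from $\|w-z\|\le4\tau_j$. ∎

Call $(t,\theta)$ *good* if (1) holds and $J=\{i:x_i^2>t\}$ is spread. Condition (1) forces $|J|\le q$, and $t$ is independent of $\theta$. By Lemmas 9 and 11, the good event $\mathcal G$ has probability at least $1-2^{-29q}$.

**Corollary 13.** *The residual $e=w-z$ always satisfies $\mathbb E[\|e\|^{40}\mid t,\theta]\le CN^{20}$. On $\mathcal G$, it satisfies $\mathbb E[\|e\|^{20}\mid t,\theta]\le C(qt)^{10}$. The same bounds hold for $w'-z'$.*

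*Proof.* The first bound follows from $\|e\|\le\|w\|+12\|A_0w\|$ and Facts 5 and 6.

For the second, let $w^H$ be the part of $w$ that comes from $J$. By (1), both $\sum_{i\notin J}x_i^2$ and $4^{-D}N$ are at most $qt$. Fact 5 therefore bounds the contribution of the success event of Lemma 12 by $C(qt)^{10}$. By Cauchy–Schwarz and the first bound, the failure event contributes at most $Ce^{-c_1r/2}N^{10}$. This is at most $C(4^{-D}N)^{10}$, because $D\le\varepsilon^2r$. ∎

### 3.3 Variance reduction for $F_2$ – Proof of Theorem 1

*Proof.* Let $\mathcal F$ be generated by $t,\theta,Y',A_3,A_4$. It determines $\mathcal P$ and is independent of $Y,A_0,A_1,A_2$.

**Unbiasedness.** We have $\tilde w^{(h)}=w+\xi^{(h)}$, where $\xi^{(h)}=(A_h^{\mathsf T}A_h-I)e$. Given $\mathcal F,Y,A_0$, these two errors are independent and centred. The conditional mean of $Z$ is therefore
$$Z_0=\sum_{(u,v)\in\mathcal P}X_uX_v .$$
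Siblings contain disjoint sets of items, so $\mathbb E[Z]=\mathbb E[Z_0]=0$.

Say that an ordered pair of distinct items $i\sim j$ *survives* if no $(u,v)\in\mathcal P$ has $i\in u$ and $j\in v$. At most one pair of siblings separates two given items, so
$$X-Z_0=N+\sum_{(i,j)\text{ survives}}x_ix_jY_iY_j .$$
Survival is symmetric and is determined by $\mathcal F$. Hence $\mathbb E[X-Z]=N$, the estimator $\widehat F$ is unbiased, and
$$
\operatorname{Var}(\widehat F)=2\,\mathbb E\sum_{(i,j)\text{ survives}}x_i^2x_j^2+\mathbb E(Z-Z_0)^2. \tag{3}
$$
For $\xi'=\tilde w'-w'$, Fact 6 and Corollary 13 give, at every node $u$,
$$
\mathbb E[(\xi'_u)^{20}\mid t,\theta]\le C(qt/r)^{10}=C(\varepsilon t)^{10}\qquad\text{on }\mathcal G. \tag{4}
$$

**The surviving pairs.** Let $S$ index the $s$ largest values of $x_i^2$. Two items share a root with probability $1/K$. So the pairs not contained in $S$ contribute to (3) at most
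$$
2\big(N^2-(N-R)^2\big)/K=2R(2N-R)/K. \tag{5}
$$

For $i\in S$, write $d_i=d_i(S)$. If $d_i\le D$, let $u_i$ be the node of depth $d_i$ containing $i$. It is the highest node in which $i$ is the only item of $S$. Call $i$ *missed* if $d_i=D+1$ or $u_i$ is not flagged.

Suppose that $i\sim j$ lie in $S$ and neither is missed. The siblings separating them are at or above $u_i$ and $u_j$, so both are marked. Thus every surviving pair within $S$ contains a missed item.

If $d_i\le D$, then
$$2^{d_i}\tilde w'_{u_i}=x_iY_i'+\sum_{l\in u_i,\ l\notin S}x_lY'_l+2^{d_i}\xi'_{u_i}.$$
When $u_i$ is not flagged, the square of the left side is at most $8^{d_i}t$. Solving for $x_iY_i'$, squaring, and using (1) and (4), we obtain on $\mathcal G$
$$
x_i^2\Pr[i\text{ missed}\mid t,\theta]\le \frac{C8^{d_i}\bar R}{q}+3\sum_{l\notin S,\ l\sim i}x_l^2+x_i^2\,\mathbb 1[d_i=D+1].
$$
Fix $j\in S\setminus\{i\}$ and condition on $i\sim j$. Each $l\notin S$ then has $l\sim i$ with probability $1/K$, and
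$$\Pr[d_i\ge d\mid i\sim j]\le(1+s/K)\,32^{1-d}\qquad(d\ge1).$$
So the right side of the previous bound has conditional mean at most $C(\bar R/q+32^{-D}x_i^2)$. Multiply by $4x_j^2/K$ and sum over distinct $i,j\in S$. Since $s/q=\varepsilon$, the pairs within $S$ contribute to (3), on $\mathcal G$, at most
$$
C(\varepsilon N\bar R+32^{-D}N^2)/K. \tag{6}
$$

**The noise in the control variate.** Let $M$ be the symmetric matrix with $M_{uv}=4^{|u|}$ for $(u,v)\in\mathcal P$ and zeros elsewhere. Then
$$Z-Z_0=\langle\xi^{(1)}+\xi^{(2)},Mw\rangle+\langle\xi^{(1)},M\xi^{(2)}\rangle .$$
By Fact 6, each $\xi^{(h)}$ has conditional covariance at most $(C\|e\|^2/r)I$. Therefore
$$\mathbb E[(Z-Z_0)^2\mid\mathcal F,Y,A_0]\le C\big(\|e\|^2\|Mw\|^2/r+\|e\|^4\|M\|_F^2/r^2\big).$$
Put
$$
\Gamma_1=\mathbb E[\|Mw\|^2\mid\mathcal F]=\sum_{(u,v)\in\mathcal P}4^{|u|}\sum_{i\in v}x_i^2,\qquad
\Gamma_2=\|M\|_F^2=\sum_{(u,v)\in\mathcal P}16^{|u|}.
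$$
Fact 5 gives $\mathbb E[\|Mw\|^4\mid\mathcal F]\le C\Gamma_1^2$. By Cauchy–Schwarz, Corollary 13 and (1),
$$
\mathbb E[(Z-Z_0)^2\mid\mathcal F]\le C\big(\bar R\,\Gamma_1/r+\bar R^2\Gamma_2/r^2\big)\qquad\text{on }\mathcal G. \tag{7}
$$
Outside $\mathcal G$, the same bound holds with $N$ in place of $\bar R$.

We next show that few nodes are marked. Fix a good $(t,\theta)$. Let $\omega_i=\min(1,x_i^2/t)$ and $\omega(v)=\sum_{i\in v}\omega_i$. By (1), $\sum_i\omega_i\le q$.

If a node $v$ of depth $\ell$ is marked, then some $u\succeq v$ has $(\xi'_u)^2>2^{|u|}t/4$, or some $u\succeq v$ has $(w'_u)^2>2^{|u|}t/4$. By (4) and Markov's inequality, the first event has probability at most
$$\sum_{h\ge\ell}32^{h-\ell}\,C\varepsilon^{10}2^{-10h}\le C\varepsilon^{10}2^{-10\ell}.$$
The indicator of the second event is at most
$$
\zeta_v=\begin{cases}1&\text{if $v$ contains an item with }x_i^2>t,\\[2pt] \sum_{u\succeq v}4(X'_u)^2/(8^{|u|}t)&\text{otherwise.}\end{cases}
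$$
In both cases $\mathbb E\zeta_v\le5\omega(v)$. For siblings $u,v$, the variables $\zeta_u,\zeta_v$ have degree at most two in disjoint sets of signs, so $\mathbb E\zeta_u\zeta_v=\mathbb E\zeta_u\,\mathbb E\zeta_v$. For siblings of depth $\ell$, it follows that
$$
\Pr[(u,v)\in\mathcal P\mid t,\theta]\le\min\{5\omega(u),\,25\omega(u)\omega(v)\}+C\varepsilon^{10}2^{-10\ell}.
$$

For each $t$ satisfying (1), average this nonnegative bound over all $\theta$. Two distinct items lie in siblings of depth $\ell$ with probability at most $32^{1-\ell}/K$. Each node has at most 31 siblings, and depth $\ell$ has $K32^\ell$ nodes. Using $q/K\ge\varepsilon^2/4$, we get
$$
\mathbb E[\mathbb 1_{\mathcal G}\Gamma_1]\le C\sum_{\ell\ge1}4^\ell\Big(\frac{qN}{32^\ell K}+\frac{\varepsilon^{10}N}{2^{10\ell}}\Big)\le\frac{CqN}{K},
$$
$$
\mathbb E[\mathbb 1_{\mathcal G}\Gamma_2]\le C\sum_{\ell\ge1}16^\ell\Big(\frac{q^2}{32^\ell K}+\frac{\varepsilon^{10}32^\ell K}{2^{10\ell}}\Big)\le\frac{Cq^2}{K}.
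$$
Since $q/r=\varepsilon$ and $\bar R\le2N$, inequality (7) yields
$$
\mathbb E[\mathbb 1_{\mathcal G}(Z-Z_0)^2]\le C\varepsilon N\bar R/K. \tag{8}
$$

**Combining the bounds.** We always have $\Gamma_1\le C4^DN$ and $\Gamma_2\le CK2^{9D}$, and the sum over surviving pairs is at most $N^2$. The complement of $\mathcal G$ therefore contributes to (3) at most
$$C2^{-29q}K2^{9D}N^2\le C4^{-D}N^2/K,$$
where we used $D\le q$ and $K\le4q^3$. Adding (5), (6) and (8), and using $NR\le R(2N-R)$, gives
$$
\operatorname{Var}(\widehat F)\le\frac{(2+C\varepsilon)R(2N-R)+C4^{-D}N^2}{K}.
$$
The function $R(2N-R)$ is homogeneous of degree two and increases in both variables on $0\le R\le N$. Lemma 8 and $K\ge(1-5\varepsilon)k$ complete the proof. ∎

### 3.4 Optimality of the variance – Proof of Theorem 2

*Proof.* By continuity we may assume $0<u<1$. Draw $\vartheta$ from the cosine-squared density on $[-k^{-1/4},k^{-1/4}]$, which has Fisher information $O(\sqrt k)$. Put
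$$a=\sqrt{1-u}\,(1+u\vartheta),\qquad v=u(1+u\vartheta),\qquad\gamma=a^2+v .$$
Then $\gamma=1+o(1)$ and $\gamma'=u(2-u)+o(1)$, uniformly in $\vartheta$.

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Take a uniform index $j\in[n]$, with unit vector $e_j$, and an independent standard Gaussian vector $g$. Let
$$f=\beta\mathbf 1+aPe_j+\sqrt{v/(n-1)}\;Pg,$$
where the fixed number $\beta$ is so large that $f\ge0$ with probability at least $1-1/n$. Then $F_1=n\beta$ and $\mathbb E(V-\gamma)^2=O(1/n)$.

We also have $T_s\to u$ in probability. Deleting $j$ gives $T_s\le v\|g\|^2/(n-1)$. In the other direction,
$$T_s\ge\frac{v}{n-1}\min_{|S|\le s+1}\Big[\sum_{i\notin S}g_i^2-\frac{(\sum_{i\notin S}g_i)^2}{n-|S|}\Big].$$
The minimum is $n-o(n)$ in probability. Indeed, the $s+1=o(n)$ largest $g_i^2$ sum to $o(n)$, and $|\sum_{i\notin S}g_i|\le|\sum_ig_i|+\sqrt{s+1}\,\|g\|=o(n)$.

Let $\hat\gamma$ be $\widehat F-n\beta^2$, clipped to $[0,2]$. The triangle inequality in $L^2$ gives
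$$\|\hat\gamma-\gamma\|_{L^2}\le\|(\widehat F-F_2)\mathbb 1_{f\ge0}\|_{L^2}+O(n^{-1/2}).$$
Since $V\to1$ in $L^2$ and $k=o(n)$, the hypothesis implies $\mathbb E(\hat\gamma-\gamma)^2\le(\psi(u)+o(1))/k$.

For the lower bound, reveal $j$ and the sketch matrix to the estimator. The counters are determined by $\Pi f$, where $\Pi$ projects onto a $k$-dimensional subspace of $\mathbf 1^\perp$ that depends only on the matrix. On this subspace, $\Pi f$ is Gaussian with mean $a\Pi e_j$ and covariance $\frac v{n-1}I$. As $\mathbb E\|\Pi e_j\|^2=k/n$, the Fisher information is at most
$$k\Big(\frac{(a')^2}{v}+\frac{(v')^2}{2v^2}\Big)=k\Big(\frac{u(2-u)}2+o(1)\Big).$$
Fact 7 gives $\mathbb E(\hat\gamma-\gamma)^2\ge(2u(2-u)-o(1))/k$. Comparing the two bounds proves the theorem. ∎

**Remark.** The order $s=\Theta(k)$ in Theorem 1 is also optimal. If $f$ is standard Gaussian on $2k$ fixed coordinates and zero elsewhere, then $T_{2k}=0$ and $\mathbb EV^2\le8k^2$. Given any $k$ counters, $F_2$ still has conditional variance at least $2k$. So the mean squared error is at least $V^2/(4k)$ on some such vector.

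### 3.5 Variance reduction for the inner product – Proof of Theorem 3

*Proof.* The sketch gives the first moments, so $V(f)$ and $V(g)$ are known. If either is zero, that vector is constant and the first moments determine $\langle f,g\rangle$.

Otherwise let $\lambda^4=V(g)/V(f)$ and $h_\pm=\lambda f\pm g/\lambda$. By linearity we can compute $\frac14(\widehat F(h_+)-\widehat F(h_-))$, which is unbiased for $\langle f,g\rangle$.

Write $V_\pm=V(h_\pm)$ and $T_\pm=T_{2s}(h_\pm)$. The parallelogram law gives
$$V_++V_-=4\sqrt{V(f)V(g)},\qquad T_++T_-\le2\big(\lambda^2T_s(f)+\lambda^{-2}T_s(g)\big).$$
For the second relation, delete the union of the optimal sets for $f$ and $g$. By Theorem 1,
$$\operatorname{Var}\widehat F(h_\pm)\le V_\pm\big((4+2\varepsilon)T_\pm+2^{-D}V_\pm\big)/k.$$
Add the two standard deviations and apply Cauchy–Schwarz. The variance of the estimator is at most
$$\frac{V_++V_-}{16k}\Big((4+2\varepsilon)(T_++T_-)+2^{-D}(V_++V_-)\Big).$$
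Substituting the two relations gives the claim. ∎

## 4 Conclusion

A control variate that cancels collisions between frequent items gives the Tug-of-War sketch the best asymptotic variance that a linear sketch can guarantee in terms of $V$ and $T_s$. It needs no unknown coefficient and never identifies those items. Three questions remain:

*a)* Can the decoder run in time polynomial in $D$ rather than $2^D$, with practical constants?

*b)* Theorem 2 concerns real weights. What is the best constant per bit for integer streams?

*c)* What is the optimal variance for inner products? Theorem 3 exploits skew, but unlike the estimators in [12, 15], it does not exploit a small angle between $f$ and $g$.

## 5 Appendix

### 5.1 Missing proofs from Section 1

**Proof of Proposition 4.** Let $(\beta,S)$ attain $T=T_s$, with $|S|=s$. We may assume that $T>0$ and that the factor in the statement is positive. Put $U=[n]\setminus S$ and $\nu=|U|\ge n/2\ge4$.

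Split $f-\beta\mathbf 1=h+y$, with $h$ supported on $S$ and $y$ on $U$. Then $\|y\|^2=T$ and $H:=\|h\|^2\ge V-T$. By optimality, $\sum_jy_j=0$ and $\max_jy_j^2\le H/s$.

Let $E$ have zero diagonal and off-diagonal entries $f_if_j+c$, with the best $c$, so that $W=2\|E\|_F^2$. Let $Q$ project onto the zero-sum vectors supported on $U$. Then $QEQ=yy^{\mathsf T}-Q\Lambda Q$ for a diagonal matrix $\Lambda$, and $\|Q\Lambda Q\|_F^2\ge(1-2/\nu)\sum_{j\in U}\Lambda_{jj}^2$. Hence
$$\|QEQ\|_F^2\ge T^2-2\sum_{j\in U}\Lambda_{jj}y_j^2+\frac12\sum_{j\in U}\Lambda_{jj}^2\ge T^2-2\sum_jy_j^4\ge T^2-\frac{2TH}{s}.$$

Direct computation gives $y^{\mathsf T}Ee_i=Tf_i$ for $i\in S$, and $y^{\mathsf T}E\mathbf 1_U=(\nu-2)\beta T-\sum_jy_j^3$. Let $\Sigma=\sum_ih_i$, so that $|\Sigma|\le\sqrt{sH}$, and put $p=h-\frac{\Sigma}{\nu-2}\mathbf 1_U$. Then $Qp=0$ and $\|p\|^2\le(1+Cs/n)H$. Moreover,
$$y^{\mathsf T}Ep=TH+\frac{\Sigma}{\nu-2}\sum_jy_j^3\ge(1-C/n)\,TH .$$
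Therefore
$$\|E\|_F^2\ge\|QEQ\|_F^2+\frac{2(y^{\mathsf T}Ep)^2}{T\|p\|^2}\ge T^2+2TH(1-1/s-Cs/n).$$
The claim follows from $H\ge V-T$. ∎

**Verification of the overhead.** Up to a fixed scale, each counter of $f$ is an integer with $O(\log m+D)$ bits. Standard polynomial hashing stores the signs, the sign matrices and the rows of Lemma 9 in $O(r)$ words of $O(\log n+D)$ bits. The number of leaves has $O(\log(1/\varepsilon))$ distinct prime factors. One polynomial hash per prime therefore gives an exactly uniform, $q$-wise independent $\theta$ in $O(r)$ words.

Each round of Lemma 12 is a dynamic program on the forest. For a subtree, record four quantities: the number of anchors in it, their total depth, their total coefficient, and the subtree's contribution to the squared distance from $z_{j-1}$. For each record, keep the least contribution to the squared distance from $y_j$. At a node, either enumerate $(b,u)$ for an anchor there, or combine the children's tables. Finally, combine the roots.

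In units of $\tau_j/(16\sqrt q)$, the total coefficients are integers of size $O(4^D\sqrt q)$. The squared distances from $z_{j-1}$ are multiples of $4^{-D}$ of size $O(q)$. Thus all tables have size $\mathrm{poly}(k,2^D)$.

### 5.2 Missing proofs from Section 3

**Proof of Lemma 8.** Split $[n]$ into $r$ fixed groups with sizes $n_g\in[n/(2r),2n/r]$, and store the sum of $f$ over each group. These sums give $F_1$. Discard the $s$ groups with the largest means and the $s$ groups with the smallest means. Let $\hat\beta$ be the mean of $f$ over the remaining items, of which there are at least $n/2$.

Let $(\beta,S)$ attain $T_s$, and put $\rho_g=n_g^{-1}\sum_{i\in g\setminus S}(f_i-\beta)$. Then $\sum_gn_g\rho_g=0$ and $\sum_g\rho_g^2\le2rT_s/n$. Call a group *dirty* if it meets $S$. There are at most $s$ dirty groups, and every other group has mean $\beta+\rho_g$.

If $p$ dirty groups are kept, then each discarded end contains at least $p$ clean groups. So each kept dirty group can be matched with a distinct clean group whose mean is at least as far from $\beta$. Also, the sum of $n_g\rho_g$ over the kept clean groups is minus its sum over the at most $3s$ other groups. By Cauchy–Schwarz,
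$$\frac n2|\hat\beta-\beta|\le\frac{2n}r\big(\sqrt s+\sqrt{3s}\big)\Big(\sum_g\rho_g^2\Big)^{1/2},$$
and hence $n(\hat\beta-\beta)^2\le C\varepsilon^2T_s$. Since $\beta$ is the mean of $f$ off $S$,
$$\mathrm{tail}_s(x)\le T_s+n(\hat\beta-\beta)^2\le(1+C\varepsilon)T_s .$$

For $\mu=F_1/n$, Cauchy–Schwarz on $S$ gives
$$n(\mu-\beta)^2\le\frac sn\|f-\beta\mathbf 1\|^2=\frac sn\big(V+n(\mu-\beta)^2\big).$$
So $n(\mu-\beta)^2\le2\varepsilon^3V$, and $\|x\|^2=V+n(\mu-\hat\beta)^2\le(1+C\varepsilon)V$. ∎

**Proof of Lemma 9.** Store $r$ independent copies of $L=\sum_i\delta_i\eta_ix_i$. Here the $\delta_i$ are pairwise independent Bernoulli variables of mean $1/q$, and the $\eta_i$ are 4-wise independent signs, independent of the $\delta_i$. Also store $Ax$ for a fresh sign matrix $A$. Let $\hat t$ be the $\lceil r/200\rceil$-th largest value of $L^2$, and put
$$t=4\hat t+2\cdot4^{-D}\|Ax\|^2/q .$$

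Let $t_*$ be the largest $u\ge0$ with $\sum_i\min(x_i^2,u)\ge qu$. Equality holds at $t_*$, and every $t\ge t_*$ satisfies the first inequality of (1).

If $t_*>0$, then $\sum_i\delta_i\min(x_i^2,t_*)$ has mean $t_*$ and second moment at most $2t_*^2$. By the Paley–Zygmund inequality, it is at least $t_*/2$ with probability at least $1/8$. Given $\delta$, the same inequality shows that $L^2\ge\frac12\sum_i\delta_ix_i^2$ with probability at least $1/12$. Hence $\Pr[L^2\ge t_*/4]\ge1/96$, which also holds when $t_*=0$.

In the other direction, one of the $s$ largest coordinates is sampled with probability at most $s/q=\varepsilon$. Markov's inequality for the remaining coordinates gives
$$\Pr[L^2>1000R/q]\le\varepsilon+1/1000\le1/500 .$$
By Hoeffding's inequality and Fact 6, with probability at least $1-Ce^{-c_1r}$ we have both $t_*/4\le\hat t\le1000R/q$ and $N/2\le\|Ax\|^2\le2N$. These bounds imply (1). ∎
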